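\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\GB}{\hat G_n^{\mathrm{[B]}}}
\newcommand{\pB}{p_n^{\mathrm{[B]}}}
\newcommand{\pQ}{p_n^{\mathrm{[Q\text{-}B]}}}

\title{A short proof of the merging of Bayes and quasi-Bayes\\
empirical Bayes procedures for Poisson compound decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Poisson compound decision problem, the mixing distribution can be estimated by
a Dirichlet process posterior mean or by Newton's algorithm. Favaro and Fortini gave
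rates at which the two estimates merge, in Hellinger distance and in regret. We obtain
these rates, in all dimensions at once, by applying one elementary inequality to both
estimates. The proof needs no posterior contraction theory and no martingale
convergence. It yields the rates in expectation, and it enlarges the range of the
learning-rate exponent from $(2/3,1]$ to $(1/2,1]$. The original statement requires one
correction: we show that, if the initial guess of Newton's algorithm is only assumed to
have a strictly positive density, then merging holds but can be arbitrarily slow. The
rates are proved when the oracle prior has finite Kullback--Leibler divergence from the
initial guess, a condition that the earlier martingale analysis uses tacitly.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Dirichlet process prior; empirical Bayes;
frequentist merging; Newton's algorithm; regret; stick-breaking}

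\tableofcontents

\section{Introduction}

\subsection{Background and motivations}

Let $Y_1,\ldots,Y_n$ be independent vectors of $d\geq1$ Poisson counts, whose mean
vectors are to be estimated under squared-error loss. If the means are drawn from a
distribution $G$, then the counts have probability mass function
\[
p_G(y)=\int q_\theta(y)\,G(d\theta),\qquad
q_\theta(y)=\prod_{\ell=1}^d\frac{e^{-\theta_\ell}\theta_\ell^{y_\ell}}{y_\ell!},
\qquad y\in\mathbb N_0^d.
\]
By the formula of \citet{Rob56}, the Bayes rule $\hat\theta_G$ has coordinates
\begin{equation}\label{eq:robbins}
\hat\theta_{G,\ell}(y)=\frac{\int\theta_\ell\,q_\theta(y)\,G(d\theta)}{p_G(y)}
=(y_\ell+1)\frac{p_G(y+e_\ell)}{p_G(y)},\qquad \ell=1,\ldots,d,
\end{equation}
where $e_\ell$ is the $\ell$-th unit vector. A $g$-modeling strategy \citep{Efr14}
inserts an estimate of $G$ into \eqref{eq:robbins}. The Bayesian strategy takes the
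posterior mean under a Dirichlet process prior \citep{Fer73,Lo84}. The quasi-Bayesian
strategy of \citet{FF26a} takes the output of Newton's algorithm \citep{New98}, which
makes a single pass through the data, starting from a guess $G_0$ and using learning
rates $\alpha_n\asymp n^{-\gamma}$.

The main result of \citet[Theorems 2.4 and 2.8]{FF26b} gives rates at which the two
strategies merge when the data come from a compactly supported oracle prior $G^\ast$
and $\gamma\in(2/3,1]$. Its proof has three separate parts. The Bayesian estimate is
treated by the method of \citet{Gho01}, through moment matching, prior mass bounds,
bracketing entropy and deviation bounds for likelihood ratios; see \citet{Can26} and
\citet{Ign26} for related uses of posterior contraction. The quasi-Bayesian rate is
quoted from \citet{Mar09}, who extend the martingale analysis of \citet{Tok09}. An
inequality of \citet{Jan25} then converts Hellinger distance into regret. A revised
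version of \citet{FF26b} sharpens the Bayesian rate by the same method, keeps the
assumptions on Newton's algorithm, and asks whether $\gamma>2/3$ is needed.

\subsection{Preview of our contributions}

We treat the two estimates together. Both are governed by products, over the
observations, of factors of the form
\begin{equation}\label{eq:factor}
1-t+t\,\frac{q_\theta(Y_i)}{p_G(Y_i)}.
\end{equation}
For Newton's algorithm, such a product is the density of the $n$-th iterate with respect
to $G_0$, so it integrates to one. For the Dirichlet process, it is the likelihood ratio
of $(1-t)G+t\delta_\theta$ to $G$, and stick-breaking shows that its posterior average is
again one. A single inequality, Lemma~\ref{lem:key}, turns each of these two identities
into a bound on the Kullback--Leibler risk. Apart from textbook facts, the only result
that we quote is the stick-breaking identity of \citet{Set94}.

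The theorem of \citet{FF26b} cannot be proved exactly as printed. It asks only that
$G^\ast$ be absolutely continuous and that $G_0$ have a strictly positive density, and
Proposition~\ref{prp:slow} shows that these assumptions imply no rate at all, even for a
uniform $G^\ast$. We prove that they do imply merging, and we prove all the stated rates
after adding the condition
\begin{equation}\label{eq:finite}
\KL(G^\ast,G_0):=\int\log\frac{dG^\ast}{dG_0}\,dG^\ast<+\infty .
\end{equation}
The martingale route relies on the same condition: the quantity in \eqref{eq:finite} is
the term $K_0$ that is taken to be finite in \citet[Equation (7)]{Tok09}. It holds, for
instance, if the density of $G_0$ is bounded away from zero and $G^\ast$ has a density in
$L^s$ for some $s>1$. In other respects Theorem~\ref{thm:main} is stronger than the
original. It holds in expectation, it improves the regret rate at $\gamma=1$, and it
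covers every $\gamma\in(1/2,1]$, so that the restriction $\gamma>2/3$ is not needed.

Several ingredients are borrowed. Lemma~\ref{lem:key} is a form of the regret bound for
the Prod algorithm \citep{Ces07}, which \citet{Ors17} applied to finite mixtures under
logarithmic loss; a similar expansion appears in \citet[Equation (5)]{Tok09}. We pass
from averages to the last iterate by the suffix-averaging argument of \citet{Sha13}.
Smoothing the target measure to make its divergence finite is a standard device for
mirror descent \citep{Chi22}. Lemma~\ref{lem:regret} is a version of
\citet[Lemma 4]{Jan25}. The perturbation $(1-t)G+t\delta_\theta$ is the one that
characterizes the nonparametric maximum likelihood estimate \citep{Lin83}. We are not
aware of an earlier use of it, together with stick-breaking, to bound the risk of the
posterior mean.

\subsection{Organization of the paper}

Section~\ref{sec2} states the two risk bounds and deduces the merging theorem.
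Section~\ref{sec3} presents the counterexample, and Section~\ref{sec4} lists what remains
open. The three propositions are proved in Appendix~\ref{app}.

\section{Merging of Bayes and quasi-Bayes empirical Bayes procedures}\label{sec2}

\subsection{The $d$-dimensional setting, $d\geq1$}

Fix $0<h_0<h<+\infty$, let $\Theta=[h_0,h]^d$, and write $\mathcal P(\Theta)$ for the set
of probability measures on $\Theta$. Throughout, $Y_1,Y_2,\ldots$ are i.i.d.\ from
$p^\ast=p_{G^\ast}$, where $G^\ast\in\mathcal P(\Theta)$ is arbitrary, and $\PP$ and $\E$
refer to their law. In particular, $G^\ast$ may be supported on a smaller cube
$[h_0^\ast,h^\ast]^d$. The letter $C$ denotes a finite constant that does not depend on
$n$ or on any other running index.

For $F,G\in\mathcal P(\Theta)$, we measure discrepancy by
\[
\dH^2(p_F,p_G)=\sum_y\Big(\sqrt{p_F(y)}-\sqrt{p_G(y)}\Big)^2,\qquad
\Reg(F,G;G^\ast)=\sum_y\|\hat\theta_F(y)-\hat\theta_G(y)\|_2^2\,p^\ast(y).
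\]
The square root of each satisfies the triangle inequality. We abbreviate
$\Reg(G,G^\ast;G^\ast)$ to $\Reg(G,G^\ast)$. The risk bounds are stated for the
Kullback--Leibler loss
\begin{equation}\label{eq:loss}
L(G)=\sum_y p^\ast(y)\log\frac{p^\ast(y)}{p_G(y)}\ \geq\ \dH^2(p_G,p^\ast),
\end{equation}
where the inequality follows from $-\log x\geq2(1-\sqrt x)$.

\subsection{Bayes empirical Bayes}

Let $\Pi=\mathrm{DP}(1,H)$ be the Dirichlet process prior with unit strength and base
measure $H\in\mathcal P(\Theta)$. The likelihood is $\Lambda(G)=\prod_{i=1}^np_G(Y_i)$,
and the posterior distribution and its mean are
\[
\Pi_n(dG)=\frac{\Lambda(G)\,\Pi(dG)}{\int\Lambda\,d\Pi},\qquad
\GB=\int G\,\Pi_n(dG).
\]
We write $\pB=p_{\GB}=\int p_G\,\Pi_n(dG)$.

\begin{prp}\label{prp:bayes}
Assume that $H$ has a density bounded away from zero on $\Theta$. Then, for all $n\geq2$,
\[
\E L(\GB)\leq C\,\frac{\log n}{\sqrt n}.
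\]
\end{prp}

The proof is given in Appendix~\ref{app:bayes}. Since $\Theta$ is compact, the assumption
covers every continuous and strictly positive density. The bound is weaker than the
nearly parametric rate of \citet[Propositions 2.1 and 2.5]{FF26b}. This costs nothing in
the merging theorem, because the bound is still negligible compared with the
quasi-Bayesian rate.

\subsection{Quasi-Bayes empirical Bayes}

Given $G_0\in\mathcal P(\Theta)$ and deterministic learning rates $\alpha_n\in(0,1)$,
Newton's algorithm sets
\begin{equation}\label{eq:newton}
G_n(d\theta)=\left(1-\alpha_n+\alpha_n\frac{q_\theta(Y_n)}{p_{G_{n-1}}(Y_n)}\right)
G_{n-1}(d\theta),\qquad n\geq1.
\end{equation}
The quasi-Bayesian estimate is $G_n$, and we write $\pQ=p_{G_n}$. When
$\alpha_n\asymp n^{-\gamma}$, the sum $\alpha_1+\cdots+\alpha_n$ has the order of
\[
a_n=\begin{cases}n^{1-\gamma}&\gamma<1,\\ \log n&\gamma=1.\end{cases}
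\]

\begin{prp}\label{prp:newton}
Assume that $G_0$ has a strictly positive density on $\Theta$, and that
$\alpha_n\asymp n^{-\gamma}$ with $\gamma\in(1/2,1]$. Then $\E L(G_n)\to0$. Moreover:
\begin{itemize}
\item[a)] if \eqref{eq:finite} holds, then $\E L(G_n)=o(1/a_n)$;
\item[b)] if the density of $G_0$ is bounded away from zero, then
$\E L(G_n)=O(\log a_n/a_n)$.
\end{itemize}
\end{prp}

The proof is given in Appendix~\ref{app:newton}.

\subsection{Merging of Bayes and quasi-Bayes empirical Bayes}

Taking square roots in Robbins' formula links the regret to the Hellinger distance.

\begin{lem}\label{lem:regret}
For every $G\in\mathcal P(\Theta)$ and every integer $K\geq1$,
\[
\Reg(G,G^\ast)\leq 8dh(K+h)\,\dH^2(p_G,p^\ast)+dh^2\,\frac{h^K}{K!}.
\]
\end{lem}

\begin{proof}
Fix $\ell$, and put $\Delta=\sqrt{p_G}-\sqrt{p^\ast}$, $u=\hat\theta_{G,\ell}(y)$ and
$v=\hat\theta_{G^\ast,\ell}(y)$. By \eqref{eq:robbins}, $u,v\in[0,h]$ and
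\[
(\sqrt u-\sqrt v)\sqrt{p^\ast(y)}=\sqrt{y_\ell+1}\,\Delta(y+e_\ell)-\sqrt u\,\Delta(y).
\]
Multiplying by $\sqrt u+\sqrt v\leq2\sqrt h$ and squaring gives
\[
(u-v)^2p^\ast(y)\leq8h\big\{(y_\ell+1)\Delta(y+e_\ell)^2+h\,\Delta(y)^2\big\}.
\]
The terms with $y_\ell<K$ therefore add up to at most $8h(K+h)\dH^2(p_G,p^\ast)$. The
other terms add up to at most
$h^2\,\PP(Y_{1,\ell}\geq K)\leq h^2\,\E\binom{Y_{1,\ell}}{K}\leq h^2h^K/K!$, since the
$K$-th factorial moment of a Poisson variable is the $K$-th power of its mean. Sum over
$\ell$.
\end{proof}

\begin{thm}\label{thm:main}
Let $d\geq1$ and $G^\ast\in\mathcal P(\Theta)$. Assume that $H$ has a density bounded
away from zero on $\Theta$, that $G_0$ has a strictly positive density on $\Theta$, and
that $\alpha_n\asymp n^{-\gamma}$ with $\gamma\in(1/2,1]$. Set
\[
D_n=\dH^2(\pB,\pQ),\qquad R_n=\Reg(G_n,\GB;G^\ast),\qquad
\kappa_n=\frac{\log a_n}{\log\log a_n}.
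\]
Then $\E D_n\to0$ and $\E R_n\to0$. Moreover:
\begin{itemize}
\item[a)] if \eqref{eq:finite} holds, then $\E D_n=o(1/a_n)$, and in particular
\[
\dH(\pB,\pQ)=\begin{cases}
o_{\PP}\big(1/\sqrt{n^{1-\gamma}}\big)&\gamma<1,\\[3pt]
o_{\PP}\big(1/\sqrt{\log n}\big)&\gamma=1;
\end{cases}
\]
\item[b)] if \eqref{eq:finite} holds, then $\E R_n=o(\kappa_n/a_n)$, and in particular
\[
R_n=\begin{cases}
o_{\PP}\left(\dfrac{\log n}{n^{1-\gamma}\log\log n}\right)&\gamma<1,\\[12pt]
o_{\PP}\left(\dfrac{1}{\log\log n}\right)&\gamma=1;
\end{cases}
\]
\item[c)] if the density of $G_0$ is bounded away from zero then, whether or not
\eqref{eq:finite} holds, $\E D_n=O(\log a_n/a_n)$ and $\E R_n=O(\kappa_n\log a_n/a_n)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\rho_n=\E L(\GB)+\E L(G_n)$. The triangle inequality, \eqref{eq:loss} and
Lemma~\ref{lem:regret} give, for every $K\geq1$,
\[
\E D_n\leq2\rho_n,\qquad \E R_n\leq C\left(K\rho_n+\frac{h^K}{K!}\right).
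\]
Since $\gamma>1/2$, Proposition~\ref{prp:bayes} gives $\E L(\GB)=o(1/a_n)$. Hence
$\rho_n$ satisfies each of the three conclusions of Proposition~\ref{prp:newton}. Letting
$n\to\infty$ and then $K\to\infty$ proves the first assertion. For the rates take
$K=\lceil2\kappa_n\rceil$. Then $\log(K!/h^K)\sim K\log K\sim2\log a_n$, so that
$h^K/K!=o(1/a_n)$, and the bounds in expectation follow. The bounds in probability follow
from Markov's inequality and $\kappa_n=O(\log n/\log\log n)$.
\end{proof}

\section{The role of the initial guess}\label{sec3}

The rates in probability in Theorem~\ref{thm:main} are those of
\citet[Theorems 2.4 and 2.8]{FF26b}, where \eqref{eq:finite} is not listed among the
assumptions. They fail if it is simply omitted. The reason is that the update
\eqref{eq:newton} is multiplicative, so that it takes a long time to move mass into a
region that $G_0$ almost ignores.

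\begin{prp}\label{prp:slow}
Let $G^\ast$, $H$ and $(\alpha_n)$ be as in Theorem~\ref{thm:main}, and let $(\delta_n)$
be any sequence tending to zero. There exists $G_0\in\mathcal P(\Theta)$, with a bounded
density that is positive at every point of $\Theta$, such that
\[
\limsup_{n\to\infty}\ \PP(D_n\geq\delta_n\text{ and }R_n\geq\delta_n)=1.
\]
\end{prp}

The proof is given in Appendix~\ref{app:slow}. Take $G^\ast$ and $H$ uniform on $\Theta$,
$\gamma\in(2/3,1]$, and $\delta_n=1/\log\log n$ for $n\geq3$. Then all the printed
assumptions of \citet[Theorems 2.4 and 2.8]{FF26b} are met, while both the Hellinger rate
and the regret rate fail.

\section{Concluding remarks}\label{sec4}

Proposition~\ref{prp:slow} shows that some assumption must be added to the positivity of
the initial density, but not that \eqref{eq:finite} is the weakest possible one. Suppose
that the density of $G_0$ is bounded away from zero, and that $G^\ast$ is absolutely
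continuous with $\KL(G^\ast,G_0)=+\infty$. Part c) of Theorem~\ref{thm:main} then gives
the original regret rate for $\gamma=1$, but the other rates only up to a factor of order
$\log a_n$. We do not know whether this factor can be removed.

We have also not addressed whether the rate $1/a_n$ is sharp under \eqref{eq:finite}, or
what happens when $h_0=0$ or $h=+\infty$. In the last two cases the likelihood ratios no
longer have the envelope of Lemma~\ref{lem:envelope}. That lemma is the only place where
the two risk bounds use the Poisson kernel, so they extend to any kernel on a countable
sample space for which its conclusions hold.

\appendix

\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

Write $|y|=y_1+\cdots+y_d$, and define
\[
W(y)=\exp\{(h-h_0)(d+|y|/h_0)\},\qquad B=\sum_yW(y)\sqrt{p^\ast(y)}.
\]
The constant $B$ is finite because $p^\ast(y)\leq\prod_\ell h^{y_\ell}/y_\ell!$. Clearly
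$\E W(Y_1)^2\leq B^2$, and hence $1\leq\E W(Y_1)\leq B$.

\begin{lem}\label{lem:envelope}
For all $F,G\in\mathcal P(\Theta)$ we have $1/W\leq p_F/p_G\leq W$. Moreover, let
$\mu\in\mathcal P(\Theta)$ have a strictly positive density. For every integer $N\geq1$
there exists $F_N\in\mathcal P(\Theta)$ with $L(F_N)\leq B/N$ and $\KL(F_N,\mu)<+\infty$.
If the density of $\mu$ is bounded away from zero, then $\KL(F_N,\mu)\leq d\log N+C$.
\end{lem}

\begin{proof}
Partition $\Theta$ into $N^d$ cubes $Q$ of side $(h-h_0)/N$. Since
$|\partial\log q_\theta(y)/\partial\theta_\ell|\leq1+y_\ell/h_0$, we have
$q_\theta\leq W^{1/N}q_{\theta'}$ whenever $\theta$ and $\theta'$ lie in the same cube.
For $N=1$, integrating in $\theta$ and $\theta'$ gives the first claim. For general $N$,
let $F_N=\sum_QG^\ast(Q)\,\mu(\cdot\mid Q)$. Integrating within each cube gives
$p^\ast\leq W^{1/N}p_{F_N}$, so that $L(F_N)\leq\E\log W(Y_1)/N\leq B/N$. Finally,
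$dF_N/d\mu\leq\max_Q1/\mu(Q)$. This is finite, and it is at most $CN^d$ if the density of
$\mu$ is bounded away from zero.
\end{proof}

The next lemma is the inequality common to both strategies.

\begin{lem}\label{lem:key}
Let $\mu,F\in\mathcal P(\Theta)$. For finitely many indices $i$, let
$\nu_i\in\mathcal P(\Theta)$, $t_i\in[0,1]$ and $y_i\in\mathbb N_0^d$, and set
\[
M(\theta)=\prod_i\left(1-t_i+t_i\frac{q_\theta(y_i)}{p_{\nu_i}(y_i)}\right).
\]
Then
\[
\sum_it_i\log\frac{p_F(y_i)}{p_{\nu_i}(y_i)}
\leq\KL(F,\mu)+\log\int M\,d\mu+\sum_it_i^2W(y_i)^2.
\]
\end{lem}

\begin{proof}
Let $1/w\leq x\leq w$, $t\in[0,1]$ and $z=1+t(x-1)$. Since $z\geq\min\{1,x\}$, we have
$(x-1)^2/z\leq w^2$, and so
\[
\log z\geq1-\frac1z=t(x-1)-\frac{t^2(x-1)^2}{z}\geq t(x-1)-t^2w^2.
\]
By Lemma~\ref{lem:envelope}, this applies to the $i$-th factor of $M$ with $w=W(y_i)$.
Summing over $i$, integrating with respect to $F$, and then using $x-1\geq\log x$, we get
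\[
\int\log M\,dF\geq\sum_it_i\log\frac{p_F(y_i)}{p_{\nu_i}(y_i)}-\sum_it_i^2W(y_i)^2.
\]
We may assume that $\KL(F,\mu)<+\infty$. With $f=dF/d\mu$, Jensen's inequality gives
\[
\int\log M\,dF-\KL(F,\mu)=\int\log\frac Mf\,dF\leq\log\int M\,d\mu.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prp:bayes}}\label{app:bayes}

We use the stick-breaking identity of \citet{Set94}: if $G\sim\mathrm{DP}(1,H)$,
$\theta\sim H$ and $T\sim\mathrm{Uniform}(0,1)$ are independent, then
$(1-T)G+T\delta_\theta\sim\mathrm{DP}(1,H)$. Fix the data, and let
\[
Z(t,G)=\int\prod_{i=1}^n\left(1-t+t\frac{q_\theta(Y_i)}{p_G(Y_i)}\right)H(d\theta)
=\int\frac{\Lambda((1-t)G+t\delta_\theta)}{\Lambda(G)}\,H(d\theta).
\]
The identity gives
\[
\int_0^1\!\!\int Z(t,G)\,\Pi_n(dG)\,dt
=\frac{\int_0^1\!\iint\Lambda((1-t)G+t\delta_\theta)\,H(d\theta)\,\Pi(dG)\,dt}
{\int\Lambda\,d\Pi}=1.
\]
Hence there exists $t\in[\frac{1}{2\sqrt n},\frac1{\sqrt n}]$ such that
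$\int Z(t,G)\,\Pi_n(dG)\leq2\sqrt n$.

Let $F$ be the measure of Lemma~\ref{lem:envelope} for $\mu=H$ and $N=n$. Apply
Lemma~\ref{lem:key} with $\mu=H$, $\nu_i=G$, $t_i=t$ and $y_i=Y_i$, and integrate with
respect to $\Pi_n(dG)$. By Jensen's inequality, $\int\log p_G\,d\Pi_n\leq\log\pB$ and
$\int\log Z\,d\Pi_n\leq\log(2\sqrt n)$. Dividing by $nt$, we obtain
\begin{equation}\label{eq:fit}
\frac1n\sum_{i=1}^n\log\frac{p_F(Y_i)}{\pB(Y_i)}
\leq\frac{1}{\sqrt n}\left\{2\,\KL(F,H)+2\log(2\sqrt n)+\frac1n\sum_{i=1}^nW(Y_i)^2\right\}.
\end{equation}
The right-hand side has expectation at most $C\log n/\sqrt n$.

Let $\tilde p_n$ be the empirical probability mass function of $Y_1,\ldots,Y_n$. The
left-hand side of \eqref{eq:fit} is the mean of $\log(p_F/\pB)$ under $\tilde p_n$, while
its mean under $p^\ast$ is $L(\GB)-L(F)$. Since $|\log(p_F/\pB)|\leq W$ for every sample,
the two means differ by at most $\sum_yW(y)|\tilde p_n(y)-p^\ast(y)|$. This sum has
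expectation at most $B/\sqrt n$, because $\tilde p_n(y)$ has mean $p^\ast(y)$ and
variance at most $p^\ast(y)/n$. Therefore
\[
\E L(\GB)\leq L(F)+\frac B{\sqrt n}+C\frac{\log n}{\sqrt n},
\]
and $L(F)\leq B/n$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prp:newton}}\label{app:newton}

Write $r_i=\E L(G_{i-1})\in[0,B]$. Let $1\leq j\leq n$, and let $F\in\mathcal P(\Theta)$
depend only on $Y_1,\ldots,Y_{j-1}$. Apply Lemma~\ref{lem:key} to the indices
$i=j,\ldots,n$, with $\mu=G_{j-1}$, $\nu_i=G_{i-1}$, $t_i=\alpha_i$ and $y_i=Y_i$. By
\eqref{eq:newton}, $\int M\,d\mu=G_n(\Theta)=1$. Since $Y_i$ is independent of
$(F,G_{i-1})$, taking expectations gives
\begin{equation}\label{eq:oracle}
\sum_{i=j}^n\alpha_i\{r_i-\E L(F)\}\leq\E\,\KL(F,G_{j-1})+B^2\sum_{i=j}^n\alpha_i^2.
\end{equation}

We first use \eqref{eq:oracle} to compare $r_n$ with an average, following
\citet{Sha13}. Put $A_j=\sum_{i=j}^n\alpha_i$ and $S_j=A_j^{-1}\sum_{i=j}^n\alpha_ir_i$.
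For $F=G_{j-1}$ the divergence in \eqref{eq:oracle} vanishes, and we get
$S_j-r_j\leq Cj^{-\gamma}$. For $j<n$ we have $A_jS_j=\alpha_jr_j+A_{j+1}S_{j+1}$ and
$A_{j+1}\geq(n-j)n^{-\gamma}/C$, so that
\[
S_{j+1}-S_j=\frac{\alpha_j}{A_{j+1}}(S_j-r_j)\leq C\,\frac{j^{-2\gamma}n^{\gamma}}{n-j}.
\]
Summing over $m\leq j<n$ gives $r_n=S_n\leq S_m+Cm^{-2\gamma}n^\gamma\log n$. Take
$m=\lceil n/2\rceil$ if $\gamma<1$, and $m=\lceil n^{2/3}\rceil$ if $\gamma=1$. Then
$A_m\asymp a_n$, and the last term is $O(n^{-\gamma}\log n)$ or $O(n^{-1/3}\log n)$,
respectively. Since $\gamma>1/2$, it is $o(1/a_n)$ in both cases. Thus
\begin{equation}\label{eq:last}
a_nr_n\leq C\sum_{i=m}^n\alpha_ir_i+o(1).
\end{equation}

We now use \eqref{eq:oracle} with $j=1$, noting that $\sum_i\alpha_i^2<+\infty$. Under
\eqref{eq:finite}, the choice $F=G^\ast$ shows that $\sum_{i\geq1}\alpha_ir_i<+\infty$.
As $m\to\infty$ with $n$, \eqref{eq:last} gives $a_nr_n\to0$. This proves a), because
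$\E L(G_n)=r_{n+1}$ and $a_{n+1}\sim a_n$.

Without \eqref{eq:finite}, choose instead the measure $F=F_N$ of
Lemma~\ref{lem:envelope} for $\mu=G_0$. Then \eqref{eq:oracle} and \eqref{eq:last} give,
for all large $n$ and all $N$,
\[
r_n\leq C\left(\frac1N+\frac{1+\KL(F_N,G_0)}{a_n}\right).
\]
Letting $n\to\infty$ and then $N\to\infty$ shows that $r_n\to0$. Taking
$N=\lceil a_n\rceil$ proves b).\qed

\subsection{Proof of Proposition~\ref{prp:slow}}\label{app:slow}

Call $\dH^2(p_G,p^\ast)$ and $\Reg(G,G^\ast)$ the two losses of $G$. Each is a sum of
nonnegative weakly continuous functions of $G$, and hence is lower semicontinuous on the
weakly compact set $\mathcal P(\Theta)$. Each vanishes only at $G^\ast$. Indeed, zero
regret makes $p_G/p^\ast$ constant by \eqref{eq:robbins}, so that $p_G=p^\ast$ in either
case. The measures $e^{-\sum_\ell\theta_\ell}G(d\theta)$ and
$e^{-\sum_\ell\theta_\ell}G^\ast(d\theta)$ on the compact set $\Theta$ then have the same
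moments, and so $G=G^\ast$.

Fix a point $\vartheta$ in the support of $G^\ast$, and for $j\geq1$ let
\[
U_j=\Big\{\theta\in\Theta:\|\theta-\vartheta\|_\infty<\frac{h-h_0}{4j}\Big\},\qquad
\mathcal C_j=\Big\{G\in\mathcal P(\Theta):G(U_j)\leq\frac{G^\ast(U_j)}2\Big\}.
\]
Since $U_j$ is open in $\Theta$ and $G^\ast(U_j)>0$, the set $\mathcal C_j$ is compact
and does not contain $G^\ast$. Hence there exists $\eta_j>0$ such that both losses are at
least $4\eta_j$ on $\mathcal C_j$. By Proposition~\ref{prp:bayes} and
Lemma~\ref{lem:regret}, we can choose $n_1<n_2<\cdots$ such that $\delta_{n_j}\leq\eta_j$
and, with probability at least $1-1/j$, both losses of $\hat G^{\mathrm{[B]}}_{n_j}$ are
at most $\eta_j$. None of these choices involves $G_0$.

The numbers $c_j=G^\ast(U_j)B^{-n_j}/(2j)$ are decreasing and lie in $(0,1/2]$. Define
$G_0$ by its density with respect to the uniform distribution on $\Theta$. This density
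equals $c_j$ on $U_j\setminus U_{j+1}$ for each $j$, and on the rest of $\Theta$ it
equals the positive constant that makes the total mass one. Then $G_0(U_j)\leq c_j$. By
\eqref{eq:newton} and Lemma~\ref{lem:envelope}, $G_n\leq W(Y_n)\,G_{n-1}$, so that
\[
\E\,G_{n_j}(U_j)\leq B^{n_j}c_j=\frac{G^\ast(U_j)}{2j}.
\]
By Markov's inequality, $G_{n_j}\in\mathcal C_j$ with probability at least $1-1/j$.
Therefore, with probability at least $1-2/j$, the triangle inequality shows that
$D_{n_j}$ and $R_{n_j}$ are both at least
$(2\sqrt{\eta_j}-\sqrt{\eta_j})^2=\eta_j\geq\delta_{n_j}$.\qed

\begin{thebibliography}{99}

\bibitem[Cannella et al.(2026)]{Can26}
\textsc{Cannella, N., Teh, A., Han, Y. and Polyanskiy, Y.} (2026). Universal priors:
solving empirical Bayes via Bayesian inference and pretraining. \textit{Preprint
arXiv:2602.15136}.

\bibitem[Cesa-Bianchi et al.(2007)]{Ces07}
\textsc{Cesa-Bianchi, N., Mansour, Y. and Stoltz, G.} (2007). Improved second-order
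bounds for prediction with expert advice. \textit{Mach. Learn.} \textbf{66}, 321--352.

\bibitem[Chizat(2022)]{Chi22}
\textsc{Chizat, L.} (2022). Convergence rates of gradient methods for convex optimization
in the space of measures. \textit{Open J. Math. Optim.} \textbf{3}.

\bibitem[Efron(2014)]{Efr14}
\textsc{Efron, B.} (2014). Two modeling strategies for empirical Bayes estimation.
\textit{Statist. Sci.} \textbf{29}, 285--301.

\bibitem[Favaro and Fortini(2026a)]{FF26a}
\textsc{Favaro, S. and Fortini, S.} (2026a). Quasi-Bayes empirical Bayes: a sequential
approach to the Poisson compound decision problem. \textit{Biometrika}, to appear;
arXiv:2411.07651.

\bibitem[Favaro and Fortini(2026b)]{FF26b}
\textsc{Favaro, S. and Fortini, S.} (2026b). Merging of Bayes and quasi-Bayes empirical
Bayes procedures for Poisson compound decisions. \textit{Preprint arXiv:2607.02340}.
Statement numbers refer to the version of July 2026.

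\bibitem[Ferguson(1973)]{Fer73}
\textsc{Ferguson, T.S.} (1973). A Bayesian analysis of some nonparametric problems.
\textit{Ann. Statist.} \textbf{1}, 209--230.

\bibitem[Ghosal and van der Vaart(2001)]{Gho01}
\textsc{Ghosal, S. and van der Vaart, A.W.} (2001). Entropies and rates of convergence
for maximum likelihood and Bayes estimation for mixtures of normal densities.
\textit{Ann. Statist.} \textbf{29}, 1233--1263.

\bibitem[Ignatiadis and Kankanala(2026)]{Ign26}
\textsc{Ignatiadis, N. and Kankanala, S.} (2026). Compound decisions and empirical Bayes
via Bayesian nonparametrics. \textit{Preprint arXiv:2602.20115}.

\bibitem[Jana et al.(2025)]{Jan25}
\textsc{Jana, S., Polyanskiy, Y. and Wu, Y.} (2025). Optimal empirical Bayes estimation
for the Poisson model via minimum-distance methods. \textit{Inf. Inference} \textbf{14},
1--42.

\bibitem[Lindsay(1983)]{Lin83}
\textsc{Lindsay, B.G.} (1983). The geometry of mixture likelihoods: a general theory.
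\textit{Ann. Statist.} \textbf{11}, 86--94.

\bibitem[Lo(1984)]{Lo84}
\textsc{Lo, A.Y.} (1984). On a class of Bayesian nonparametric estimates. I. Density
estimates. \textit{Ann. Statist.} \textbf{12}, 351--357.

\bibitem[Martin and Tokdar(2009)]{Mar09}
\textsc{Martin, R. and Tokdar, S.T.} (2009). Asymptotic properties of predictive
recursion: robustness and rate of convergence. \textit{Electron. J. Stat.} \textbf{3},
1455--1472.

\bibitem[Newton et al.(1998)]{New98}
\textsc{Newton, M.A., Quintana, F.A. and Zhang, Y.} (1998). Nonparametric Bayes methods
using predictive updating. In \textit{Practical Nonparametric and Semiparametric Bayesian
Statistics}, Springer.

\bibitem[Orseau et al.(2017)]{Ors17}
\textsc{Orseau, L., Lattimore, T. and Legg, S.} (2017). Soft-Bayes: Prod for mixtures of
experts with log-loss. \textit{Proc. Mach. Learn. Res.} \textbf{76}; arXiv:1901.02230.

\bibitem[Robbins(1956)]{Rob56}
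\textsc{Robbins, H.} (1956). An empirical Bayes approach to statistics. In
\textit{Proc. Third Berkeley Symp.} \textbf{1}, 157--163.

\bibitem[Sethuraman(1994)]{Set94}
\textsc{Sethuraman, J.} (1994). A constructive definition of Dirichlet priors.
\textit{Statist. Sinica} \textbf{4}, 639--650.

\bibitem[Shamir and Zhang(2013)]{Sha13}
\textsc{Shamir, O. and Zhang, T.} (2013). Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes.
\textit{Proc. Mach. Learn. Res.} \textbf{28}, 71--79.

\bibitem[Tokdar et al.(2009)]{Tok09}
\textsc{Tokdar, S.T., Martin, R. and Ghosh, J.K.} (2009). Consistency of a recursive
estimate of mixing distributions. \textit{Ann. Statist.} \textbf{37}, 2502--2522.

\end{thebibliography}
\end{document}
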